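# Sample Compression for Polynomial-Time Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every efficiently and properly PAC-learnable class of VC-dimension $d$ has an efficient sample compression scheme of size $O(d^2\log^4 d)$. The only access to the class is a yes/no test of whether a labeled sample is realizable. Given this test, reconstruction is deterministic and takes time polynomial in $d$ and the length of one instance, however large the original sample was. The efficient conversion of Hanneke, Kontorovich and Sadigurschi has size exponential in $d$ in the worst case, and the near-quadratic scheme of Cai et al. comes without a computational guarantee. Our main step is a structural theorem: every realizable sample contains a set of $\tilde O(d^2)$ points, a suitable random labeling of which logically forces any given label of the sample with probability $9/10$. The results extend to real-valued classes of finite pseudo-dimension.

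## 1 Introduction

A sample compression scheme keeps a few training examples, from which the labels of all the others can be recovered. Littlestone and Warmuth (1986) proved that compression implies learning and asked about the converse. The first implication preserves running time, so the converse has a computational form: can an efficient learner be turned into an efficient scheme of small size?

Three properties are at stake. The size should be independent of the sample size $m$, it should be polynomial in the VC-dimension $d$, and the scheme should be efficient. The general constructions each leave out one of these.

- Boosting is efficient, but keeps $O(d\log m)$ examples (Freund, 1995).
- Hanneke, Kontorovich and Sadigurschi (2019) made the scheme of Moran and Yehudayoff (2016) algorithmic. Its size is $\tilde O(dd^*)$, and the dual VC-dimension $d^*$ can be of order $2^d$.
- Cai et al. (2026) achieve size $O(d^2\log^2d)$, and explicitly set computation aside. Their reconstruction is a vote over up to $2^{O(d\log d)}$ concepts, each a minimum in a fixed ordering of the class.

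**Our contribution.** We obtain all three properties, at a size within polylogarithmic factors of the best known bound for unrestricted schemes. The reconstructor is efficient in the strict sense that its running time may not grow polynomially with $m$, which can be exponential in the length of an instance. There are two ingredients.

(a) We find, in polynomial time, a small subset $W$ of the sample and $O(\log m)$ labelings of $W$ such that every label in the sample is *forced* by most of these labelings. No ordering of the class or choice of hypothesis is involved.

(b) Writing down these labelings takes $O(|W|\log m)$ bits, which is unbounded. But the choice of one example out of $m$ can carry $\Omega(\log m)$ bits. We give an efficiently decodable code that stores all the labelings in $O(|W|)$ further examples.

## 2 Definitions and notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Inside asymptotic bounds, $\log d$ stands for $\log(2d)$.

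Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension at most $d$, where $d\ge1$ is known. A finite list of labeled points is *realizable* if some concept agrees with all of it. A *consistency query* asks whether a given list is realizable, and returns one bit.

A *pattern* on a finite set $W$ is a realizable labeling of $W$. A pattern $p$ *forces* the example $(x,y)$ if every concept that agrees with $p$ has value $y$ at $x$. One consistency query decides this.

A *compression scheme of size $k$* is a pair $(\kappa,\rho)$. For a realizable sample $S$, the message $\kappa(S)$ consists of a sequence of examples from $S$ and a bit string, of total length at most $k$. The function $\rho(\kappa(S))$ must agree with $S$. For real labels, the scheme is *uniformly $\varepsilon$-approximate* if this function is within $\varepsilon$ of every label in $S$. If the examples must be sent as an unordered set, $O(k\log k)$ further bits restore the sequence.

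We use four standard facts.

**(F1)** There are at most $(w+1)^d$ patterns on $w$ points (Sauer, 1972).

**(F2)** For a set family of VC-dimension $d$ and a distribution $P$, a sample of $O((d/\beta)\log(2/\beta))$ points meets every set of mass greater than $\beta/2$, with probability at least $1-\beta/2$ (Blumer et al., 1989).

**(F3)** For a family of VC-dimension $v$, the expected largest deviation between frequencies on $n$ iid points and true probabilities is $O(\sqrt{v/n})$ (Talagrand, 1994). The dual class satisfies $d^*<2^{d+1}$ (Assouad, 1983).

**(F4)** Given vectors $z_1,z_2,\ldots\in[0,1]^m$, multiplicative weights computes distributions $P_t$ from $z_1,\dots,z_{t-1}$ such that, for a horizon $R\ge2\ln(2m)/\beta^2$,
$$\max_x\frac1R\sum_{t=1}^Rz_t(x)\le\frac1R\sum_{t=1}^R\langle P_t,z_t\rangle+\beta$$
(Freund and Schapire, 1997).

## 3 Main results

**Theorem 1 (Efficient near-quadratic compression).** *Every class $\mathcal C$ over $\{0,1\}^\ell$ of VC-dimension at most $d$ has a compression scheme of size $O(d^2\log^4d)$. Both maps are computed by fixed algorithms that access $\mathcal C$ only through consistency queries.*

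1. *The compressor is randomized, always correct, and runs in expected time $\mathrm{poly}(m,d,\ell)$.*
2. *The reconstructor is deterministic and evaluates $\rho(\kappa(S))(x)$ in time $\mathrm{poly}(d,\ell)$. If $\ell\le2^d$, it makes $O(\log m)$ queries.*

The size depends on neither $m$ nor $\ell$.

A polynomial-time proper PAC learner answers consistency queries by the reduction of Pitt and Valiant (1988). Run it, with a clock, on the uniform distribution over the list, with error parameter below the mass of one point. Then check that its output represents a concept and fits the list. As usual, representations are assumed to be recognizable and evaluable in polynomial time.

Thus **efficient proper learning implies efficient compression of size $\tilde O(d^2)$**. If the learner is randomized, repetition makes the probability of any wrong answer negligible, and its random bits need not be stored.

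The combinatorial content of Theorem 1 holds over any domain.

**Theorem 2 (Forcing patterns).** *For every realizable sample $S$ of size $m$, there are a set $W$ of $O(d^2\log^4d)$ of its instances and patterns $p_1,\dots,p_M$ on $W$ such that every example of $S$ is forced by at least $9M/10$ of the patterns. They can be found in expected time $\mathrm{poly}(m,d)$ using consistency queries.*

**Corollary 3 (Local reconstruction).** *Over any domain, there is a scheme of size $O(d^2\log^4d)$ whose prediction at $x$ is a fixed function of the transmitted labels and bits and of the restriction of $\mathcal C$ to the retained instances and $x$.*

For $\mathcal F\subseteq[0,1]^{\mathcal X}$, the *pseudo-dimension* is the VC-dimension of the functions $(x,y)\mapsto\mathbb I[f(x)>y]$. A *feasibility query* asks whether some $f\in\mathcal F$ satisfies a finite list of strict or weak inequalities between values $f(x)$ and given numbers.

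**Theorem 4 (Efficient compression for regression).** *Let $\mathcal F$ have pseudo-dimension at most $d$, with labeled examples encoded in $\ell$ bits. Using feasibility queries, every realizable sample can be compressed to size $O(d^2\log^4d)$ in expected time $\mathrm{poly}(m,d,\ell)$. For every $\varepsilon\in(0,1)$, the same message has a uniformly $\varepsilon$-approximate reconstruction, which can be evaluated deterministically in time $\mathrm{poly}(d,\ell,\log(1/\varepsilon))$.*

Finally, the number of queries in Theorem 1 is nearly optimal.

**Theorem 5 (Query lower bound).** *Let $|\mathcal X|=m>k\ge1$. Suppose a deterministic reconstructor makes at most $q\ge1$ consistency queries, each involving only the retained instances and the test point. If it supports compression of size $k$ for every class on $\mathcal X$ of VC-dimension at most $d$, then*
$$q\ge2^d\qquad\text{or}\qquad 2\,(e(k+1))^q\ge\frac{m-k}{k\ln(2m+3)}.$$

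In particular, $q=\Omega(\min\{2^d,\log m/\log k\})$ when $2\le k\le m^{1/3}$.

Two questions remain open. We do not obtain the conjectured size $O(d)$, and Theorem 4 does not cover classes for which only the fat-shattering dimension is finite.

## 4 Related work

The closest work is Cai et al. (2026). The outer structure of Section 7 is the same as theirs: a set of instances grows in rounds, each round adds a little pointwise error, and Sauer's lemma limits the number of rounds. The weighted vote in Section 8.2 also follows their use of multiplicative weights. Their progress step rests on an ordering of the whole class, which a learner does not supply. Sections 5 and 6 replace that step. Subsequent preprints by Y. Huang, by W. Huang and Lu, and by Li reduce the size to $O(d^2)$; see the account in Hanneke and Shaeiri (2026). That paper also shows that a scheme of polynomial size must in general reconstruct outside the class.

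Section 5 uses the boost-then-sparsify procedure of Hanneke et al. (2019). In our use of it, the final size depends only on an iterated logarithm of the dual dimension.

Bays, Kaplan and Simon (2021) express a concept as a majority of $2^{O(d)}$ concepts with small teaching sets. Theorem 2 is of the same kind, but all the forcing takes place inside one set of polynomial size. Daskalakis and Golowich (2024) showed that yes/no queries suffice for efficient learning, using compression whose size grows with $m$.

That the choice of a subsample carries information is exploited by Zhou, Rong and Lin (2026). They obtain size $O(d\log\log|\mathcal X|)$ on finite domains by means of a random decoding table. Lemma 8 gives an explicit, efficiently decodable form of this idea, built from standard hashing (Carter and Wegman, 1979; Fredman, Komlós and Szemerédi, 1984).

The dyadic averaging in Lemma 7 is an entropy version of an argument of Drucker (2013). For an oracle lower bound in terms of $d^*$ in robust learning, see Montasser (2026).

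## 5 Boosting Over Disagreement Sets

Fix a realizable sample without repetitions, and let $Z$ be its set of $m$ instances. We maintain a *population* of $M$ members. Member $i$ consists of a pattern $c_i$ on $Z$ and a set $\sigma_i\subseteq Z$ of *pinned* points, at which $c_i$ will never change.

For $B\subseteq Z$, call $x$ *open* for $(i,B)$ if some pattern on $Z$ agrees with $c_i$ on $\sigma_i\cup B$ and differs from it at $x$. Let $x(B)$ be a point that is open for the largest number of members.

If $x(B)$ is open for $(i,B)$, let $f_{i,B}$ be a pattern on $Z$ witnessing this. Otherwise let $f_{i,B}=c_i$. Define the *disagreement set*
$$E_{i,B}=\{x\in Z:f_{i,B}(x)\ne c_i(x)\}.$$
All of this takes $O(mM)$ queries, since a witness can be extended one point at a time. By construction,
$$\max_x\#\{i:x\text{ is open for }(i,B)\}=\#\{i:x(B)\in E_{i,B}\}.\tag{1}$$

We would like a single $B$ that makes (1) small. Boosting gives a list of sets whose disagreements are small on average.

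**Lemma 6.** *Let $0<\beta<1/4$ and $h_0=\lceil d+2\log(1/\beta)\rceil+C_0$, for a universal integer $C_0$. In expected time $\mathrm{poly}(m,M,d,1/\beta)$ we can find sets $B_1,\dots,B_n\subseteq Z$, each of size $O((d/\beta)\log(1/\beta))$, such that*
$$\#\{(i,k):x\in E_{i,B_k}\}\le4\beta Mn\qquad\text{for all }x\in Z.$$
*Here $n=2^h$ with $2\log(1/\beta)\le h\le h_0$, and $n=O(\log(2m)/\beta^2)$.*

*Proof.* Run (F4), taking for $R$ the least admissible power of two. In step $t$, draw $B$ from $P_t$ with the sample size in (F2), and let $z_t(x)$ be the fraction of members with $x\in E_{i,B}$.

For fixed $i$, the sets $\{x:f(x)\ne c_i(x)\}$, with $f\in\mathcal C$, form a family of VC-dimension at most $d$. The set $E_{i,B}$ belongs to this family and misses $B$, so $\mathbb E\,P_t(E_{i,B})\le\beta$. By Markov's inequality, $\langle P_t,z_t\rangle\le2\beta$ with probability at least $1/2$. Redraw $B$ until this holds. By (F4), the average of $z_t(x)$ over $t$ is then at most $3\beta$ for every $x$.

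If $R\le2^{h_0}$, return all $R$ sets. Otherwise draw $n=2^{h_0}$ of them independently and uniformly. For fixed $i$, the events $\{x\in E_{i,B}\}$, indexed by $x$, are preimages of sets of the dual class or of their complements. They therefore have VC-dimension $O(2^d)$.

Apply (F3) for each $i$ and average over $i$. The expected largest change in the average of $z_t(x)$ is $O(\sqrt{2^d/n})$, which is at most $\beta/2$ for large $C_0$. So the required bound holds with probability at least $1/2$. We check it and redraw if necessary. ∎

## 6 Choosing the Anchors

The next lemma is purely combinatorial. It says that either one set in the list is good for almost all members, or a few *anchor* points meet many disagreement sets without any point lying in too many of those sets. From now on, $\delta=2^{-7}$.

**Lemma 7.** *There are constants $c,h_*>0$ with the following property. Let $0<\alpha<1$ and $n=2^h$ with $h\ge h_*$. Let $E_{i,k}\subseteq Z$, for $i\in[M]$ and $k\in[n]$, be such that each point lies in at most $\alpha\delta Mn$ of these sets. In time $\mathrm{poly}(m,M,n)$ we can find one of the following.*

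**(A)** *An index $J$ such that each point lies in $E_{i,J}$ for at most $(\alpha+5\delta)M$ values of $i$.*

**(B)** *A set $U\subseteq Z$ with $|U|\le2/\alpha$, a set $G\subseteq[M]$ with $|G|\ge cM/\log h$, and nonempty sets $K_i\subseteq[n]$ for $i\in G$, such that $E_{i,k}$ meets $U$ whenever $k\in K_i$, and*
$$\sum_{i\in G}\frac{\#\{k\in K_i:x\in E_{i,k}\}}{|K_i|}\le2\alpha M\qquad\text{for all }x\in Z.$$

*Proof.* Each member $i$ has a set $\Lambda_i$ of unused indices. It starts as $[n]$ and only shrinks. Write $\Lambda_i(x)=\{k\in\Lambda_i:x\in E_{i,k}\}$.

**One epoch.** Each participating member receives an integer quota $s_i\ge1$ and an empty basket. It is *filled* once its basket holds $s_i$ indices. As long as some $x$ violates
$$\sum_{i\text{ participating, unfilled}}\min\{1,|\Lambda_i(x)|/s_i\}\le\alpha M,\tag{2}$$
we make $x$ an anchor of this epoch. Every unfilled participant then moves indices from $\Lambda_i(x)$ into its basket, until it is filled or $\Lambda_i(x)$ is empty. Moved indices leave $\Lambda_i$ permanently.

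Over the anchors of one epoch, a member contributes less than 2 in total to the left side of (2): less than 1 before the step that fills it, and at most 1 in that step. Hence an epoch has at most $2/\alpha$ anchors. It ends with (2) holding for all $x$.

**Two epochs that give (B).** Let $s_i^e$ be the quota of member $i$ in epoch $e$. For $e<e'$, let $G(e,e')$ be the set of members that participate and end unfilled in $e$, are filled in $e'$, and have $s_i^{e'}\ge s_i^e/2$.

For these members, let $K_i$ be the basket from epoch $e'$, and let $U$ be the anchors of $e'$. Each $E_{i,k}$ with $k\in K_i$ meets $U$. Moreover, $K_i$ is contained in $\Lambda_i$ as it stood at the end of epoch $e$. For that $\Lambda_i$,
$$\frac{\#\{k\in K_i:x\in E_{i,k}\}}{|K_i|}\le2\min\{1,|\Lambda_i(x)|/s_i^e\}.$$
Summing and using (2) gives the inequality in (B). It remains to choose the quotas so that either some $G(e,e')$ is large or (A) holds.

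**The schedule.** Put $\eta=\delta^2/32$ and $r=2\lceil C_1\log h\rceil$. Choose the constant $C_1$, and then $h_*$, so large that
$$\sqrt{4\ln(2h+1)/r}\le\eta,\qquad h2^{-r/2}\le\eta,\qquad r\ge16/\delta,\qquad 2^r\le\delta n.$$

The first phase has epochs $e=0,\dots,r$, with common quota $\delta n/2^e$. A member that is filled in this phase takes no further part. By hypothesis, epoch 0 has no anchors and fills nobody.

The second phase has $2^r$ epochs. The remaining members start with quota $\bar s=\delta n/2^r$. After each epoch, an unfilled member halves its quota, unless it is 1. A filled member doubles its quota, unless it is $\bar s$.

If $|G(e,e')|\ge\delta M/r$ for some pair of epochs, we return (B). Suppose there is no such pair. The pairs $(e-1,e)$ show that fewer than $\delta M$ members leave during the first phase. The pairs $(r,e')$ show that, in each epoch of the second phase, fewer than $\delta M$ members are filled at quota $\bar s$.

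**Claim.** *In some epoch of the second phase, at least $(1-3\delta)M$ members end unfilled at quota 1.*

The claim gives (A). By (2), for each $x$ at most $\alpha M$ of these members have $\Lambda_i(x)\ne\emptyset$ at the end of that epoch. Each of them has used at most $\delta n$ indices in the first phase and at most $2^r\bar s=\delta n$ in the second. So some index $J$ is still unused for all but $2\delta M$ of them. Hence $x\in E_{i,J}$ for at most $(3\delta+2\delta+\alpha)M$ members.

**Proof of the claim.** Give each member a *type* in each epoch of the second phase:

- $(j,\downarrow)$ if its quota then falls from $2^{j+1}$ to $2^j$;
- $(j,\uparrow)$ if its quota then rises from $2^j$ to $2^{j+1}$;
- *idle* otherwise, including when the member has left.

There are at most $2h+1$ types. A member belongs to $G(e,e')$ if it has type $(j,\downarrow)$ in $e$ and type $(j',\uparrow)$ in $e'$, with $j\le j'$. If the claim fails, then more than $\delta M$ members are non-idle in every epoch.

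Choose uniformly a member, a depth $a\in\{0,\dots,r/2-1\}$, and one of the $2^a$ dyadic blocks of epochs at that depth. Let $\mu$ and $\mu'$ be the empirical distributions of the member's type in the first and second halves of the block.

For a fixed member, the mutual information between a uniformly random epoch and the type in that epoch is at most $\ln(2h+1)$. Apply the chain rule to the leading binary digits of the epoch. It shows that the expected Jensen–Shannon divergence of $\mu$ and $\mu'$ is at most $2\ln(2h+1)/r$. By Pinsker's inequality, this divergence is at least $\mathrm{TV}(\mu,\mu')^2/2$. Therefore $\mathbb E\,\mathrm{TV}(\mu,\mu')\le\eta$.

For each $j$, the types $(j,\downarrow)$ and $(j,\uparrow)$ alternate in time. Each half-block has length at least $2^{r/2}$, so
$$\sum_j|\mu(j,\downarrow)-\mu(j,\uparrow)|\le h2^{-r/2}\le\eta.$$
Let $v_j$ be the mean of $\mu(j,\downarrow)$ and $\mu(j,\uparrow)$, and let $v=2\sum_jv_j$ be the non-idle mass of $\mu$.

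Draw $e$ uniformly from the first half and, independently, $e'$ from the second. The probability that the member lies in $G(e,e')$ is at least
$$\sum_{j\le j'}\mu(j,\downarrow)\,\mu'(j',\uparrow)\ \ge\ \sum_{j\le j'}v_jv_{j'}-\eta-\mathrm{TV}(\mu,\mu')\ \ge\ \frac{v^2}{8}-\eta-\mathrm{TV}(\mu,\mu').$$
Since $\mathbb Ev>\delta$, the expectation of the right side is at least $\delta^2/8-2\eta=\delta^2/16\ge\delta/r$. The pair $(e,e')$ is independent of the member. So some pair has $|G(e,e')|\ge\delta M/r$, a contradiction. ∎

## 7 From Anchors to Forcing Patterns

*Proof of Theorem 2.* For a large constant $C$, set
$$T=\lceil Cd\log^2(2d)\rceil,\quad\alpha=\frac1{40T},\quad\beta=\frac{\alpha\delta}4,\quad w_0=80T^2,\quad M=\lceil w_0\log(m+1)\rceil.$$
Let $g=c/\log h_0$, with $h_0$ from Lemma 6 and $c$ from Lemma 7. Both $\log h_0$ and $\log(w_0+1)$ are $O(\log(2d)+\log C)$. We can therefore fix $C\ge10$ so that $2\log(1/\beta)\ge h_*$ and
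$$gT\ge d\log(w_0+1)+2.\tag{3}$$

**Algorithm** `Force`$(S)$

1. Let every $c_i$ be the true labeling of $Z$. Set $\sigma_i=\emptyset$ and $W_0=\emptyset$.
2. Repeat at most $T$ times:
   - Compute $B_1,\dots,B_n$ by Lemma 6, and apply Lemma 7 to the sets $E_{i,k}=E_{i,B_k}$.
   - In case (A), return $W=W_0\cup B_J$ and the patterns $c_i|_W$.
   - In case (B), add $U$ to $W_0$. Independently for each $i\in G$, draw $k\in K_i$ uniformly and add the first point $u$ of $U\cap E_{i,k}$ to $\sigma_i$. Then toss a fair coin, and on heads replace $c_i$ by $f_{i,B_k}$.
3. Report failure.

Since $f_{i,B}$ agrees with $c_i$ on the previously pinned points, the label at a point never changes after the step that pins it. Also $\sigma_i\subseteq W_0$ and $|W_0|\le2T/\alpha=w_0$. Thus $|W|=O(T^2+dT\log T)=O(d^2\log^4d)$.

**Failure is unlikely.** Fix all the randomness except the fair coins. A run that reaches step 3 tosses at least $gMT$ coins, so each such run has probability at most $2^{-gMT}$.

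Such a run is determined by the final set $W_0$ and the final restrictions $c_i|_{W_0}$. Indeed, consider the first toss at which two runs differ. It concerns the same member $i$ and the same point $u$ in both. One run keeps $c_i(u)$ and the other flips it, and this label never changes again.

By (F1), the number of such runs is at most
$$(m+1)^{w_0}(w_0+1)^{dM}\le2^{M(1+d\log(w_0+1))}.$$
By (3), the algorithm fails with probability at most $2^{-M}\le1/4$.

**Few labels change.** Fix a round and a point $x$, and condition on the output of Lemma 7. The number of members whose label at $x$ changes is a sum of independent indicators. By (B), its mean is at most $\alpha M$. By Chernoff's bound, it exceeds $2\alpha M$ with probability at most $e^{-\alpha M/3}$.

We have $\alpha M\ge2T\log(m+1)$ and $T\ge10$, so $mTe^{-\alpha M/3}\le1/4$. Thus, with probability at least $3/4$, every point is at all times mislabeled by at most $2\alpha TM=M/20$ members.

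**Conclusion.** With probability at least $1/2$, the algorithm returns and this bound on mislabelings holds. Fix an example $(x,y)$ of $S$. By (A) and (1), $x$ is open for $(i,B_J)$ for at most $(\alpha+5\delta)M$ members. If $x$ is not open and $c_i(x)=y$, then $c_i|_W$ forces $(x,y)$. The fraction of exceptions is at most
$$\tfrac1{20}+\tfrac1{400}+\tfrac5{128}<\tfrac1{10}.$$
We verify the conclusion with $mM$ queries, and restart if the algorithm or the verification fails. The expected running time is polynomial in $m$ and $d$. ∎

## 8 From Forcing to Compression

### 8.1 Examples as Side Information

**Lemma 8.** *Let a sample contain $m$ distinct instances from $\{0,1\}^\ell$. Any string of $L$ bits can be encoded by a sequence of its examples and some additional bits, of total size*
$$O\big(\log(2\ell)+L/\log(2m)\big).$$
*Encoding takes expected time $\mathrm{poly}(m,\ell,L)$. Decoding is deterministic, uses only the message, and takes time $\mathrm{poly}(\ell,L)$.*

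*Proof.* If $m<64$, send the string itself. Otherwise let $t=\lfloor(\log m-2)/2\rfloor$.

**Keys.** For each $1\le s\le t$, we construct a function $\phi_s:\{0,1\}^\ell\to\{0,1\}^s$ that takes every value on the sample. It is described by a *key* of $O(s+\log(2\ell))$ bits.

Take a set $A$ of $2^{2s+2}$ sample instances, viewed as integers, and put $Q=\ell|A|^2$. The product of their positive pairwise differences is less than $2^Q$. On the other hand, $\mathrm{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$ (Nair, 1982). Hence some integer $q\le Q$ divides none of the differences, and we find one by exhaustive search.

The residues of $A$ modulo $q$ are distinct strings of $b=\lceil\log Q\rceil$ bits. Apply to them a random affine map $\mathbb F_2^b\to\mathbb F_2^s$ with a Toeplitz matrix. Such a map is described by $O(b+s)$ bits, and its values at distinct points are uniform and pairwise independent.

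By Chebyshev's inequality, a given value is missed with probability at most $2^s/|A|$. So all values occur with probability at least $3/4$, and we redraw until they do. The key consists of $s$, $q$ and the affine map.

**Sending the keys.** A decoder that knows the key of $\phi_s$ can be sent any $s$ bits with one example. The key of $\phi_t$ may be too long to send as bits, so we send it in stages.

Let $s_0=t$ and $s_{j+1}=\lceil s_j/2\rceil$, stopping at the first $J$ with $s_J\le\log(2\ell)$. Since $t\le\ell$, we have $J=O(\log(2\ell))$. Send $J$ and the key of $\phi_{s_J}$ as bits.

For $j=J-1,\dots,0$, the key of $\phi_{s_j}$ has $O(s_{j+1})$ bits. We send it through $\phi_{s_{j+1}}$, using a fixed constant number of examples. Finally, send the given string through $\phi_t$, using $O(1+L/t)$ examples. Strings are padded by $10\cdots0$ as needed. ∎

### 8.2 Binary Classification

*Proof of Theorem 1 and Corollary 3.* Remove repeated examples and apply Theorem 2. Let $w=O(d^2\log^4d)$ be its upper bound on $|W|$.

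A pattern $p$ *votes* 0 at $x$ if $p$ together with $(x,0)$ is realizable, and votes 1 otherwise. If $p$ forces $(x,y)$, it votes $y$. So it suffices to describe weights on the patterns such that each example is forced by more than half of the total weight. For later use, we rely only on each example being forced by at least $4M/5$ of the $p_i$.

The message contains $W$ and its length, and is completed in one of two modes.

**Mode 1: $\ell<(w+1)^d$.** Draw $O(\log(2m))$ of the patterns $p_i$ independently and uniformly. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every example is forced by a strict majority of them. Repeat until this holds.

The chosen patterns occupy $O(w\log(2m))$ bits. Lemma 8 encodes them in size $O(w+\log(2\ell))$. This is $O(w)$, because $\log\ell<d\log(w+1)$.

The reconstructor decodes the patterns and takes their majority vote, making one query per pattern. Since $\log m\le\ell$, it runs in time $\mathrm{poly}(d,\ell)$. This mode applies whenever $\ell\le2^d$.

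**Mode 2: $\ell\ge(w+1)^d$.** Let $\Pi$ be the set of all patterns on $W$. Extending patterns one point at a time lists $\Pi$ with $O(w|\Pi|)$ queries. By (F1), $|\Pi|\le\ell$, so both parties can afford this.

For a list $L$ of examples, give $p\in\Pi$ the weight $2^{-a}$, where $a$ counts the entries of $L$ that $p$ does not force. Start with $L$ empty. While some example of $S$ is forced by at most half of the total weight, append it to $L$.

Each step multiplies the total weight by at most $3/4$. By averaging, some $p_i$ fails to force at most $|L|/5$ entries. Therefore
$$2^{-|L|/5}\le|\Pi|\,(3/4)^{|L|},$$
which gives $|L|\le5\log|\Pi|=O(d\log d)$. The compressor sends $L$. The reconstructor recomputes the weights and takes the weighted vote.

This proves Theorem 1. Mode 2 is correct over any domain, and its queries involve only $W$, $L$ and $x$. This proves Corollary 3. ∎

### 8.3 Real-Valued Functions

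*Proof of Theorem 4.* Associate with $f\in\mathcal F$ the binary concept
$$(x,y,+)\mapsto\mathbb I[f(x)>y],\qquad(x,y,-)\mapsto\mathbb I[f(x)<y].$$
A shattered set has at most $d$ points of sign $+$. It also has at most $d$ points of sign $-$: complement the labels and lower the thresholds slightly, which is possible since only finitely many functions witness the shattering. So the binary class has VC-dimension at most $2d$. Its consistency queries are feasibility queries for $\mathcal F$.

Replace each example $(x,y)$ by the two points $(x,y,\pm)$, both labeled 0, and apply Theorem 2. At least $4/5$ of the patterns force both labels. Every $f$ that realizes such a pattern satisfies $f(x)=y$.

Now compress as in Section 8.2, reading "forces $(x,y)$" in this sense. Each retained triple costs one example and one bit.

To obtain the vote of $p$ at $x$, bisect $[0,1]$ for $\lceil\log(1/\varepsilon)\rceil$ steps. At a midpoint $\theta$, keep the upper half if $p$ is compatible with $f(x)>\theta$, and the lower half otherwise. The vote is the midpoint of the last interval.

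If $p$ forces $(x,y)$, every interval contains $y$, so the vote is within $\varepsilon$ of $y$. Such patterns carry more than half of the weight. Hence the weighted median of the votes is within $\varepsilon$ of $y$. ∎

## 9 A lower bound on the number of queries

*Proof of Theorem 5.* Assume $q<2^d$, and let $N=q(k+1)$. A *column* is a binary vector indexed by $0,\dots,N$ in which at most $q$ entries differ from entry 0. There are at most $D=2(e(k+1))^q$ columns.

Assign an independent uniformly random column to each $x\in\mathcal X$, and let $f_j(x)$ be its $j$th entry. The class $\{f_0,\dots,f_N\}$ has VC-dimension at most $d$, since shattering $d+1$ points would require $2^d$ concepts to differ from $f_0$ at one point. The sample is all of $\mathcal X$, labeled by $f_0$.

Fix a message, the columns of its retained instances, and a point $x$ that is not retained. We show that some column for $x$ makes the reconstructor err at $x$.

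Simulate the reconstructor, assigning the values $f_j(x)$ for $j\ge1$ only as needed. Queries that omit $x$, or give it both labels, are already determined. For a query containing $(x,b)$, say that $f_j$ *matches* if it agrees with the rest of the query.

- If some matching $f_j$ with $j\ge1$ is unassigned, set $f_j(x)=b$ and answer yes.
- Otherwise $f_0$ does not match. Indeed, at least $N-qk=q$ other indices give concepts that agree with $f_0$ on all retained instances, and fewer than $q$ values have been assigned. The answer is then determined by the assigned values.

When the reconstructor outputs a label, give $f_0(x)$ and all unassigned entries the opposite value. The result is a column that is consistent with every answer and causes an error.

So, given the retained columns, errors occur at the other points independently, each with probability at least $1/D$. A fixed message succeeds with probability at most $e^{-(m-k)/D}$. There are at most $(2m+3)^k$ messages, and one of them must always succeed. Hence $(m-k)/D\le k\ln(2m+3)$. ∎
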